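\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tTheta}{\widetilde{\Theta}}

\title{The Price of Memory in AI Reasoning:\\
Tight Bounds for Converting Running Time into Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How large must a neural network be to reproduce an algorithm? Circuits can be emulated gate by gate, which suggests that network size is essentially running time. We show that this fails for algorithms with random-access memory, and we determine the correct law. Consider programs that run for $T$ steps on $S\ge T$ numerical cells, with unit-cost addition and unit-cost multiplication by constants of magnitude at most $2^b$, where $b\ge\log_2S+4$. The worst-case size of a ReLU network emulating such a program is $S\min\{T,\sqrt{bT}\}$, up to polylogarithmic factors.

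The lower bound is unconditional and holds for an explicit function. It allows any depth, any real weights, and constant error. In particular, there is a piecewise affine function of $n+1$ variables that is computable in $O(n)$ steps and needs $\Theta(n^2)$ neurons. A quadratic bound persists when neurons may multiply, provided the degree stays polynomial. It therefore covers hard-attention transformers with chain-of-thought. It also shows that multitape Turing machines over the reals, of polynomial degree, need quadratic time to simulate random access. Our upper bound compiles every word-RAM algorithm with time $T$ and space $S\le T$ into a ReLU network with $\tO(T\sqrt S)$ parameters.
\end{abstract}

\section{Introduction}

One way to measure the reasoning ability of a neural network is to ask which algorithms it can carry out, and at what size. Kratsios, Zvigelsky, and Hart~\cite{KZH} develop this view by replacing each gate of a circuit with a ReLU network. They read their theorem as a formal version of the principle that networks exchange running time for neurons.

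A circuit fixes in advance which values each operation reads. Most algorithms do not: they follow pointers, consult tables, and choose their next address from what they have just computed. The direct way to imitate this in a fixed computational graph is to scan the whole memory at each step, so that $T$ steps on $S$ cells cost about $ST$ neurons. However, a network need not imitate the algorithm. It may reorder the work, pack many values into one real number, or use a different method altogether.

\begin{question}\label{q:1}
Does every function with a fast algorithm have a network whose size is close to the running time?
\end{question}

The standard tools cannot give a negative answer. Lower bounds for explicit functions at unrestricted depth usually count linear regions, connected components, or communicated bits. These arguments also bound the depth of decision trees, so they apply to the algorithm as much as to the network. We give an argument that distinguishes the two, and it is sharp enough to answer the quantitative question.

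\begin{question}\label{q:2}
What is the worst-case cost, in neurons, of $T$ steps of computation with $S$ memory cells?
\end{question}

Our answer has three parts.
\begin{description}
\item[Time is not size.] Iterating a map of the interval, given by a table of $n$ numbers, for $n$ steps takes $O(n)$ operations. Every ReLU network doing so has $\Omega(n^2)$ neurons (Theorem~\ref{thm:lower}).
\item[Products do not help.] The quadratic bound also holds for networks with multiplication and threshold neurons of polynomial degree (Theorem~\ref{thm:products}).
\item[The exact law.] Scanning is optimal when the program multiplies by large constants. With small constants the cost falls to $S\sqrt T$, and no further. Theorem~\ref{thm:law} gives the whole transition.
\end{description}

\begin{remark}[Scope of the Lower Bounds]
Both the program and the network add numbers at unit cost, whatever their length. Our hard instances use numbers with polynomially many digits. This matters: the same bounds for numbers with $O(\log n)$ digits would imply superlinear lower bounds for Boolean circuits, and we prove no such bounds.
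\end{remark}

\subsection{Related Literature}

\paragraph{Neural Networks as Models of Computation}
Multitape Turing machines have circuits, and hence networks, of size $O(T\log T)$~\cite{PF}. Gate-by-gate emulation is developed in~\cite{KZH} and extended to general activations in~\cite{KBK}. Transformers can simulate word RAMs using nearly $T$ chain-of-thought steps~\cite{LSSM}, but each step attends to the preceding context. Hertrich and Sering~\cite{HS} study exact computation on real inputs and single out size lower bounds as a major challenge. Recently, the support functions of integral polytopes with polynomial-time optimization were shown to have exact networks of polynomial size; see~\cite{KKT} and the concurrent work discussed there. We ask for the exact overhead relative to unit-cost running time.

\paragraph{Lower Bounds}
Strong bounds are known for networks of restricted depth~\cite{Tel,Saf}, for monotone networks~\cite{HL}, and for non-explicit functions~\cite{BHKL}. For explicit functions at any depth, the methods of~\cite{MPCB,VRPS} and the component counting of~\cite{BenOr} apply to adaptive computations too. Our hard function has linear decision trees of depth $O(n\log n)$, so these methods cannot reach $n^2$. The closest separations we know are a logarithmic gap between addresses and pointers for on-line simulation~\cite{BG}, and the quadratic memory-hardness of \texttt{scrypt} in the random-oracle model~\cite{ACPRT}. Like \texttt{scrypt}, our function makes a chain of data-dependent table lookups, but it uses no oracle. We know of no earlier work giving a polynomial gap between random-access time and unrestricted network size for an explicit function.

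\paragraph{Techniques Taken from Earlier Work}
Cutting a computation into blocks and bounding the progress of each is the method of Borodin and Cook~\cite{BC}. Our upper bound uses bit extraction~\cite{BMM} and its square-root saving for memorization~\cite{VYS}. It also uses the epochs of square-root oblivious RAM~\cite{GO} and a dyadic schedule like that of on-line multiplication~\cite{FS}. Approximate reading of real cells follows~\cite{BH}, and the restriction to polynomial degree is in the spirit of~\cite{Koi}.

\section{Preliminaries}

\subsection{Digital Computing}
Let $G_q=[0,1]\cap2^{-q}\mathbb Z$. This is the part of the number system of~\cite{KZH} that lies in $[0,1]$. Our lower bounds require correctness only on this grid, so they also apply to computation on all real inputs. Our upper bounds are exact on the grid, and their size does not depend on $q$. We do not restrict the length of the weights.

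\subsection{Networks}
A \emph{network} is a finite sequence of \emph{neurons}, each of the form
\[
\ReLU(\ell)=\max\{0,\ell\},\qquad H(\ell)=\mathbf 1[\ell>0],\qquad\text{or}\qquad \ell\cdot\ell',
\]
where $\ell,\ell'$ are affine combinations, with arbitrary real coefficients, of the inputs and of all earlier neurons. The output is another such combination. A \emph{ReLU network} uses only the first kind of neuron. Depth, fan-in, and skip connections are unrestricted.

Inputs have degree $1$, while constants and threshold neurons $H(\ell)$ have degree $0$. The degree of $\ell$, and of $\ReLU(\ell)$, is the largest degree of a term in $\ell$. Degrees add under products. The \emph{degree of a network} is the largest degree that occurs in it. Thus ReLU networks have degree $1$.

\subsection{Programs}
Write $\clip(z)=\min\{1,\max\{0,z\}\}$.

\begin{definition}[Random-Access Program]
A \emph{$(T,S,b)$-program} with word length $w\ge\log_2S$ has cells $z_1,\dots,z_S\in[0,1]$ and a control word of $O(w)$ bits. The first cells initially hold the input, and the others hold $0$. In each of $T$ steps:
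\begin{enumerate}
\item The control word specifies addresses $i,j,k$, a multiple $\gamma\in[-1,1]$ of $2^{-w}$, and a pair $(\alpha,\beta)$ from a fixed list of $O(1)$ pairs in $[-2^b,2^b]^2$.
\item The program sets $z_k\gets\clip(\alpha z_i+\beta z_j+\gamma)$.
\item It receives a \emph{reading}, which is an integer $r\in[0,2^w]$ with $|r-2^wz_k|\le1$. A Boolean circuit of size $w^{O(1)}$ computes the next control word from the current one and $r$.
\end{enumerate}
The program \emph{computes} $f$ on a set of inputs if, on each of them and for all admissible readings, it ends with the value of $f$ in $z_1$.
\end{definition}

So arithmetic is exact, and the program branches on the leading digits of its values. The usual word RAM is the special case in which $b=1$ and all cells hold multiples of $2^{2-w}$. Readings then identify the cell contents exactly.

\subsection{Notation}
Logarithms are in base $2$ unless indicated, $[S]=\{1,\dots,S\}$, and $b\ge1$ is an integer. The symbols $\tO$ and $\tTheta$ hide factors polynomial in $w$. These are polylogarithmic in $S$ in the usual case $w=O(\log S)$.

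\section{Main Results}

Let $S\ge4$ be a power of two, let $b\ge\log S+4$, and put $\theta=2^b$ and $\xi_i=i/(2S)$. A \emph{table} $a\in[0,1]^S$ defines a map with a tent of height $a_i$ at each $\xi_i$:
\[
\varphi_a(x)=\sum_{i=1}^S\ReLU\big(a_i-\theta|x-\xi_i|\big).
\]
The tents have disjoint supports, so $\varphi_a$ maps $[0,1]$ to itself. Our hard function is its $T$-th iterate,
\[
F_{S,T,b}(x,a)=\varphi_a^{\circ T}(x),\qquad (x,a)\in[0,1]^{S+1}.
\]
It is continuous and piecewise affine, with integer slopes. We say that $\Phi$ \emph{approximates} $F=F_{S,T,b}$ if $|\Phi-F|<1/8$ on $G_q^{S+1}$ for $q=T(2b+S)$.

\begin{theorem}[A Fast Algorithm with No Small Network]\label{thm:lower}
The function $F_{S,T,b}$ is computed on $[0,1]^{S+1}$ by a $(4T+1,S+3,b)$-program with $w=\log S+4$, and by a ReLU network with $2ST$ neurons. If $T\ge24$, then every network of degree $1$ that approximates it, and in particular every such ReLU network, has at least
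\[
\tfrac1{48}\,S\min\big\{T,\sqrt{bT}\big\}
\]
neurons.
\end{theorem}

The idea is to cut the network into blocks of $S/4$ consecutive neurons. A block sees everything before it through at most $S/2$ numbers, so the table can move in some direction without the block noticing. An adversary steers the orbit to an entry that moves in this direction. The slope $\theta$ magnifies the hidden motion until the position of the orbit is again completely undetermined. Earlier blocks limit how far the table can move, but a volume argument shows that $r$ blocks cost only $O(r+\log S)$ digits. Hence the $r$-th block advances the computation by only $O(1+r/b)$ steps.

With products, the hidden direction varies with the input. We then follow a polynomial vector field, and first steer the orbit away from the zeros of its components.

\begin{theorem}[Products Do Not Help]\label{thm:products}
There is an absolute constant $C$ with the following property. If $D\ge1$ and $b\ge C\,S(SD+T)\log(SD)$, then every network of degree at most $D$ that approximates $F_{S,T,b}$ has at least
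\[
\frac S4\left(\frac{T}{14+2\log_SD}-1\right)
\]
neurons.
\end{theorem}

Our last theorem shows that, up to logarithmic factors, no program with the same resources is harder than $F_{S,T,b}$.

\begin{theorem}[The Time-to-Size Law]\label{thm:law}
Let $T\le S$.
\begin{enumerate}
\item[(i)] If a $(T,S,b)$-program computes $f$ on $X\subseteq G_q^d$, then a ReLU network with
\[
\tO\big(S\min\{T,\sqrt{bT}\}\big)
\]
non-zero parameters computes $f$ exactly on $X$. The bound does not depend on $q$.
\item[(ii)] If $T\ge100$ and $b\ge\log S+4$, then some $(T,S,b)$-program with $w=O(\log S)$ computes a function that, for all large $q$, needs $\Omega(S\min\{T,\sqrt{bT}\})$ ReLU neurons on $G_q^d$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Constants of the program & Network & Worst-case size & Reference\\
\midrule
$b=\log n+4$ & ReLU & $\tTheta(n^{3/2})$ & Theorem~\ref{thm:law}\\
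$\log n+4\le b\le n$ & ReLU & $\tTheta(n^{3/2}\sqrt b)$ & Theorem~\ref{thm:law}\\
$b\ge n$ & ReLU & $\tTheta(n^2)$ & Theorem~\ref{thm:law}\\
$b\ge n^{c+3}$ & degree at most $n^c$ & $\tTheta(n^2)$ & Theorems~\ref{thm:products} and~\ref{thm:law}\\
\bottomrule
\end{tabular}
\caption{The cost of emulating $n$ steps on $n$ cells, for fixed $c$ and large $n$.}
\end{table}

\section{Applications}

Throughout this section, $n\ge32$ is a power of two. The proofs are in Appendix~\ref{a:cor}.

\subsection{Running Time and Network Size}

The answer to Question~\ref{q:1} is negative, even for programs that only add and subtract.

\begin{corollary}[Linear Time, Quadratic Size]\label{cor:quad}
The smallest ReLU network representing $F_{n,n,n}$ has between $n^2/48$ and $2n^2$ neurons, although this function is computable in $O(n)$ steps. The function $F_{n,n,\log n+4}$ is computable in $O(n\log n)$ steps with $\alpha,\beta\in\{-1,0,1\}$, and it needs at least $n^{3/2}/48$ neurons.
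\end{corollary}

On the positive side, ordinary algorithms can avoid the scan at each step.

\begin{corollary}[Word-RAM Simulation]\label{cor:ram}
Every word-RAM algorithm with time $T$ and space $S\le T$, input included, is emulated exactly by a ReLU network with $\tO(T\sqrt S)$ non-zero parameters.
\end{corollary}

\subsection{Attention and Chain-of-Thought}

Consider transformers built from affine maps, ReLUs, and hard-attention heads, without normalization layers. A head has bilinear scores, and returns the value at the first maximizing position or the average over all maximizing positions. We allow a chain-of-thought of any fixed length, in which either greedily decoded tokens or real vectors are fed back. The model is evaluated along a fixed computational graph.

\begin{corollary}[Quadratic Work for Hard Attention]\label{cor:att}
Every such transformer that approximates $F_{n,n,n^3}$ performs $\Omega(n^2)$ scalar operations, whatever its depth, width, weights, and attention masks.
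\end{corollary}

\subsection{Turing Machines over the Reals}

A \emph{real $k$-tape machine}, in the style of~\cite{BSS}, stores a real number in each tape cell. In one step it can write a constant, or the sum, difference, or product of scanned cells. It can also branch on whether a scanned cell is positive, and move each head by one cell. Its program and constants may depend on $n$. It has \emph{degree} at most $D$ if, along each computation path, all stored values are polynomials of degree at most $D$ in the input.

For discrete machines, it is a long-standing question whether the roughly quadratic cost of simulating random access on tapes~\cite{CR} is necessary. For real machines of polynomial degree, it is.

\begin{corollary}[Random Access versus Tapes]\label{cor:tape}
Fix integers $k\ge1$ and $c\ge0$. Every real $k$-tape machine of degree at most $n^c$ that approximates $F_{n,n,n^{c+3}}$ takes $\Omega(n^2)$ steps in the worst case. A random-access program computes this function in $O(n)$ steps.
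\end{corollary}

\section{Conclusion}

For algorithms that choose their addresses, network size is not proportional to running time. We answered Question~\ref{q:2} for $T\le S$: the cost is $S\min\{T,\sqrt{bT}\}$ up to logarithmic factors, and a single explicit family attains it. The lower bounds use only the fact that a few neurons can read only a few linear combinations of what came before them. This is why depth and real weights do not help.

\paragraph{Future Work}
Theorem~\ref{thm:products} does not cover networks of exponential degree, nor division and exponentials evaluated with unlimited precision. We also leave open the exact law when $T$ is much larger than both $S$ and $b$.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}

Write $F=F_{S,T,b}$, and recall that $\theta\ge16S$.

\subsection{The Program and the Network}
Keep $x$ in $z_1$, and use one initial step to obtain a reading of it. Let $\xi_i$ be a knot nearest to $2^{-w}r$, where $r$ is the latest reading. If $x$ lies in the support of a tent, then $2^{-w}r$ is within $1/(8S)$ of its knot, so it is tent $i$. In every case, $\varphi_a(x)=\ReLU(a_i-\theta|x-\xi_i|)$. The four steps
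\[
u\gets\clip(x-\xi_i),\quad u'\gets\clip(\xi_i-x),\quad u\gets\clip(u+u'),\quad x\gets\clip(a_i-\theta u)
\]
perform one iteration and supply the next reading.

For the network, $|x-\xi_i|=2\ReLU(x-\xi_i)-(x-\xi_i)$, so each iteration takes $2S$ neurons.

\subsection{Narrow Trees}
We prove both lower bounds for a model more general than networks.

\begin{definition}[Narrow Tree]
A \emph{narrow tree} of degree $D$ works in rounds. At the start of a round it chooses at most $S/2$ \emph{features}, which are real polynomials of degree at most $D$ in $(x,a)$. It then asks at most $S/2$ questions of the form ``is $h>0$?''. Each \emph{test} $h$ is a polynomial in the features of that round, and has degree at most $D$ in $(x,a)$. All choices, and the final verdict, may depend arbitrarily on earlier answers. The tree \emph{decides} $F$ if it accepts all inputs in $G_q^{S+1}$ with $F\ge1/2$ and rejects all those with $F\le1/4$.
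\end{definition}

\begin{lemma}[Networks Are Narrow Trees]\label{lem:tree}
If a network of degree at most $D$ with $N$ neurons approximates $F$, then a narrow tree of degree $D$ decides $F$ in at most $4N/S+1$ rounds.
\end{lemma}
\begin{proof}
Append the neuron $H(\Phi-3/8)$, where $\Phi$ is the output. Cut the $N+1$ neurons into at most $4N/S+1$ consecutive blocks of at most $S/4$ neurons. Test the argument of each ReLU and threshold neuron in order, using one round per block.

Given the answers in earlier rounds, each earlier neuron is a known polynomial of degree at most $D$. The current block contains at most $S/2$ affine combinations. Take as features the parts of these combinations that involve the inputs and the earlier blocks. Given the answers so far, each argument and each neuron of the block is a polynomial in these features. The last answer gives the verdict.
\end{proof}

\subsection{Itineraries}
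Let $B=[3/4,1]^S$ and $Y=[0,3/4]$, and define
\[
\psi_i(y)=\xi_i-(a_i-y)/\theta .
\]
If $a\in B$ and $y\in Y$, then $\psi_i(y)\in[\xi_i-1/\theta,\xi_i]\subseteq Y$ and $\varphi_a(\psi_i(y))=y$.

An \emph{itinerary} of length $t$ is a word $I=i_1\cdots i_t$ over $[S]$. The input with \emph{$I$-coordinates} $(a,y)$ is
\[
(x,a)=\big(\psi_{i_1}\circ\dots\circ\psi_{i_t}(y),\,a\big).
\]
This is an affine change of coordinates whose determinant has absolute value $\theta^{-t}$. If $(a,y)\in B\times Y$, then $\varphi_a^{\circ t}(x)=y$. In particular, $F=y$ when $t=T$.

\begin{lemma}[Grid Points]\label{lem:grid}
A convex set $E\subseteq[0,1]^d$ with $\vol(E)>d2^{-q}$ meets $G_q^d$.
\end{lemma}
\begin{proof}
Replacing $E$ by $E\cap(E-2^{-q}e_j)$ keeps it convex and shortens each chord parallel to $e_j$ by at most $2^{-q}$. So the volume drops by at most $2^{-q}$. After doing this for $j=1,\dots,d$, some point remains. Hence the original set contains the vertices of an axis-parallel cube of side $2^{-q}$. It therefore contains that cube, and the cube contains a grid point.
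\end{proof}

\subsection{The Adversary in Degree One}
A \emph{prism} consists of an itinerary $I$, a convex set $P\subseteq\R^S$, and a vector $\nu\in\R^S$ such that $p+y\nu\in B$ for all $(p,y)\in P\times Y$. We identify it with the set of inputs whose $I$-coordinates are $(p+y\nu,y)$, and call $(p,y)$ the \emph{parameters} of such an input. Note that $P\subseteq B$ and $\|\nu\|_\infty\le1/3$.

\begin{lemma}[One Affine Round]\label{lem:affine}
Let $(I,P,\nu)$ be a prism with $\vol(P)\ge2^{-2rS}$, and let $K\ge2+4r/b$ be an integer. For every round of degree $1$, this prism contains a prism $(I',P',\nu')$ on which all answers of the round are constant, with
\[
|I'|=|I|+K\qquad\text{and}\qquad\vol(P')\ge2^{-2(r+1)S}.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: A hidden direction.}
In terms of the parameters, the vector of features is $Up+yu+u_0$, for fixed vectors $u,u_0$ and a matrix $U$ with at most $S/2$ rows. Choose a subspace $W\subseteq\ker U$ of dimension $S/2$. Let $\lambda$ be the supremum of $\|p_1-p_0\|_\infty$ over $p_0,p_1\in P$ with $p_1-p_0\in W$.

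The projection of $P$ to $W^\perp$ has Euclidean diameter at most $\sqrt S/4$. Each slice of $P$ parallel to $W$ has diameter at most $\sqrt S\lambda$. A subset of $\R^d$ of diameter $\rho$ has volume at most $\rho^d$, so Fubini's theorem gives
\[
2^{-2rS}\le\vol(P)\le(S\lambda/4)^{S/2}.
\]
Thus $\lambda\ge2^{2-4r}/S$. Exchanging the two points if necessary, we find $p_0,\,p_0+v\in P$ and $i\in[S]$ with
\[
Uv=0\qquad\text{and}\qquad v_i\ge2^{1-4r}/S .
\]

\textbf{Step 2: Magnifying it.}
Let $I'$ be $I$ followed by $K$ copies of $i$. The last coordinates $y$ for $I$ and $y'$ for $I'$ satisfy
\begin{equation}\label{eq:yy}
y=\psi_i^{\circ K}(y')=c_0-\sigma a_i+\theta^{-K}y',
\end{equation}
where $c_0$ is a constant and $\sigma=\theta^{-1}+\dots+\theta^{-K}\in[1/\theta,2/\theta]$. Put
\[
\eta=\frac{\theta^{-K}}{\sigma v_i},\qquad \hat y(p)=\frac{c_0-\sigma p_i}{1+\sigma\nu_i}.
\]
Then $0<\eta\le\theta^{1-K}S2^{4r-1}\le S/(2\theta)\le1/2$. For $p\in P$, the number $\hat y(p)$ is the fixed point of the contraction $y\mapsto c_0-\sigma(p_i+y\nu_i)$. This map sends $Y$ into $Y$, because its value is $\psi_i^{\circ K}(0)$ for the table $p+y\nu\in B$. Hence $\hat y(p)\in Y$.

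Let $P_1=(P+p_0)/2$. By convexity, $p+\eta y'v\in P$ for all $p\in P_1$ and $y'\in Y$. Consider the input of the old prism with parameters
\[
\big(p+\eta y'v,\ \hat y(p)\big).
\]
Its table is $a=p+\hat y(p)\nu+y'\eta v$. Since $\sigma\eta v_i=\theta^{-K}$, we have $c_0-\sigma a_i+\theta^{-K}y'=\hat y(p)$. By~\eqref{eq:yy}, its $I'$-coordinates are $(a,y')$. Its vector of features is $Up+\hat y(p)u+u_0$, which \emph{does not depend on $y'$}.

\textbf{Step 3: Fixing the answers.}
On these inputs, each test is an affine function of $p$ alone. The at most $2^{S/2}$ sequences of answers therefore partition $P_1$ into convex sets. Let $P_2$ be one of largest volume, and define
\[
P'=\{p+\hat y(p)\nu:\ p\in P_2\},\qquad\nu'=\eta v .
\]
By Step 2, $(I',P',\nu')$ is a prism inside the old one, and the answers are constant on it. The affine map $p\mapsto p+\hat y(p)\nu$ has determinant $1/(1+\sigma\nu_i)\ge1/2$. Hence
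\[
\vol(P')\ge2^{-1-S/2-S}\vol(P)\ge2^{-2S}\vol(P).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:affine}
If $T\ge24$, then a narrow tree of degree $1$ that decides $F$ has more than $\frac16\min\{T,\sqrt{bT}\}$ rounds.
\end{proposition}
\begin{proof}
Suppose it has $R$ rounds, where $1\le R\le\frac16\min\{T,\sqrt{bT}\}$. (An empty round may be added if there are none.) Start from the empty itinerary, $P=B$, and $\nu=0$, so that $\vol(P)=2^{-2S}$. Apply Lemma~\ref{lem:affine} to rounds $r=1,\dots,R$ with $K_r=2+\lceil4r/b\rceil$. Each round is determined by the answers already fixed. Since
\[
\sum_{r=1}^RK_r\le3R+4R^2/b\le T,
\]
we may increase $K_R$ to make the total length exactly $T$.

The verdict is constant on the final prism, and $F=y$ there. The parts of this prism with $y\le1/4$ and with $y\ge1/2$ are convex. Each has volume at least
\[
\tfrac14\,\theta^{-T}2^{-2(R+1)S}>(S+1)2^{-q}.
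\]
By Lemma~\ref{lem:grid}, both contain grid points, which is a contradiction.
\end{proof}

Put $m=\min\{T,\sqrt{bT}\}$. Since $T\ge24$ and $b\ge6$, we have $m\ge12$. Lemma~\ref{lem:tree} and Proposition~\ref{prop:affine} give $N\ge\frac S4(\frac m6-1)\ge Sm/48$. This proves Theorem~\ref{thm:lower}.\qed

\section{Proof of Theorem~\ref{thm:products}}

We use the classical inequalities (P1)--(P4) stated in Appendix~\ref{a:quoted}. Put
\[
\Delta=SD,\qquad\Gamma=2^{(S+1)\Delta},\qquad\kappa=\frac1{4SD^2},\qquad
s=\left\lceil\frac{\log(30(S+1)\Delta)}{\log(S/2)}\right\rceil .
\]
Since $S\ge4$, we have $s+3\le14+2\log_SD$. For a large enough absolute constant $C$, the hypothesis on $b$ gives
\begin{equation}\label{eq:theta}
\theta^{3/20}\ge\Gamma^2\qquad\text{and}\qquad\theta>32\,\Gamma^2SD\,\kappa^{-ST}(5\kappa^{-S})^{\Delta}.
\end{equation}

\subsection{Boxes and Zeros}
A \emph{box} $Z$ consists of an itinerary $I$ and a cube $a^0+\delta[-1,1]^S\subseteq B$. We call $|I|$ its length and $\delta$ its radius. We identify it with the set of inputs whose $I$-coordinates are $(a^0+\delta u,y)$, for $u\in[-1,1]^S$ and $y\in Y$. A \emph{$j$-step extension} of $Z$ appends $j$ letters to $I$ and keeps the cube. It is a subset of $Z$.

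Let $h$ be a polynomial in $(x,a)$, and write it in the variables $(u,y)$. Let $\|h\|_Z$ be its maximum modulus on the complex unit polydisc, and let $M_Z(h)$ be its Mahler measure. For $h\ne0$, let $n_Z(h)$ be the number of zeros of $h(u,\cdot)$ in $|y|<2$, counted with multiplicity and averaged over the torus $|u_1|=\dots=|u_S|=1$. This is well defined because $h(u,\cdot)\ne0$ for almost every such $u$.

\begin{lemma}[Extensions]\label{lem:zeros}
Let $h\ne0$ have degree at most $\Delta$, and let $Z'$ range over the $j$-step extensions of $Z$, where $j\ge1$. Then
\[
\|h\|_{Z'}\le\|h\|_Z,\qquad\sum_{Z'}n_{Z'}(h)\le\Delta,\qquad\|h\|_{Z'}\ge\Gamma^{-2}\theta^{-j\,n_Z(h)}\|h\|_Z .
\]
\end{lemma}
\begin{proof}
For $u$ in the unit polydisc we have $|a_i|\le1$. So $\psi_i$ maps the disc $|y|\le2$ injectively into the disc of radius $3/\theta$ about $\xi_i$. These small discs are pairwise disjoint and lie in the unit disc. This gives the first claim. It also shows that, for fixed $u$, different $j$-step extensions map $|y'|<2$ to disjoint sets, which gives the second.

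For the third, fix $u$ on the torus. The coordinates of $Z$ and $Z'$ satisfy $y=y_0+\theta^{-j}y'$ with $|y_0|\le1$. By Jensen's formula, a factor $y-\zeta$ of $h(u,\cdot)$ has Mahler measure $\max\{1,|\zeta|\}$ as a polynomial in $y$, and $\max\{\theta^{-j},|\zeta-y_0|\}$ as a polynomial in $y'$. The ratio of the second to the first is at least $1/2$ if $|\zeta|\ge2$, and at least $\theta^{-j}/2$ otherwise. Summing logarithms and averaging over $u$ gives
\[
M_{Z'}(h)\ge2^{-\Delta}\theta^{-j\,n_Z(h)}M_Z(h).
\]
Now apply (P1) and $2^\Delta\le\Gamma$.
\end{proof}

\subsection{The Adversary in Higher Degree}

\begin{lemma}[One Polynomial Round]\label{lem:poly}
Let $Z$ be a box of length $t$ and radius $\delta\ge\kappa^{ST}/8$. For every round of degree $D$, the box $Z$ contains a box of length $t+s+3$ and radius at least $\kappa^S\delta$ on which all answers of the round are constant.
\end{lemma}
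\begin{proof}
\textbf{Step 1: A hidden vector field.}
Let $A=[S/2]$. Consider the Jacobian matrix of the features with respect to the $S/2+1$ variables $x$ and $a_j$, $j\notin A$. It has at most $S/2$ rows. By Cramer's rule it has a non-zero kernel vector whose entries are, up to sign, minors or zeros. Hence there is a non-zero vector field
\[
V=V_0\,\partial_x+\sum_{j=1}^SV_j\,\partial_{a_j},\qquad V_j=0\ \text{ for }j\in A,
\]
with polynomial coefficients of degree at most $\Delta$, that annihilates all the features. By the chain rule, $Vh=0$ for every test $h$ of the round.

For an itinerary $J$, let $y_J$ be the last $J$-coordinate, viewed as an affine function of $(x,a)$. Put $g_J=Vy_J$, which has degree at most $\Delta$. Since $y_{Ji}=a_i+\theta(y_J-\xi_i)$,
\begin{equation}\label{eq:rec}
g_{Ji}=V_i+\theta g_J .
\end{equation}
The polynomials $g_J,V_1,\dots,V_S$ are the components of $V$ in $J$-coordinates, so they are not all zero.

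\textbf{Step 2: Avoiding its zeros.}
Let $I$ be the itinerary of $Z$. There are $(S/2)^s\ge30(S+1)\Delta$ extensions of $Z$ by $s$ letters from $A$. By Lemma~\ref{lem:zeros}, one of them, $Z_1$, has $n_{Z_1}(h)\le1/30$ for every non-zero $h$ among $g_I,V_1,\dots,V_S$. Let $I_1$ be its itinerary and put $g=g_{I_1}$. By~\eqref{eq:rec}, $g=\theta^sg_I$, so $g$ has the same zeros as $g_I$. Lemma~\ref{lem:zeros} and~\eqref{eq:theta} now show that every three-step extension $Z_2$ of $Z_1$ satisfies
\begin{equation}\label{eq:stable}
\theta^{-1/4}\|h\|_{Z_1}\le\|h\|_{Z_2}\le\|h\|_{Z_1}\qquad\text{for }h\in\{g,V_1,\dots,V_S\}.
\end{equation}

\textbf{Step 3: Magnifying it.}
Let $\mu=\max_{j\in[S]}\|V_j\|_{Z_1}$. We choose $Z_2$, with itinerary $I_2$, so that $g^*=g_{I_2}$ satisfies
\begin{equation}\label{eq:dom}
g^*\ne0\qquad\text{and}\qquad\|g^*\|_{Z_2}\ge\theta\mu .
\end{equation}
If $\|g\|_{Z_1}>\theta^{-3/2}\mu$, append three letters from $A$. Then $g^*=\theta^3g$, and~\eqref{eq:dom} follows from~\eqref{eq:stable}.

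Otherwise $\mu>0$, since $V\ne0$. Append a letter $i$ with $\|V_i\|_{Z_1}=\mu$, and then two letters from $A$. Now $g^*=\theta^2(V_i+\theta g)$, so~\eqref{eq:stable} gives
\[
\|g^*\|_{Z_2}\ge\theta^2(\theta^{-1/4}-\theta^{-1/2})\mu\ge\theta\mu .
\]

\textbf{Step 4: The tests barely depend on $y$.}
From now on, all coordinates and norms are those of $Z_2$. For a test $h$, the identity $Vh=0$ reads
\[
g^*\,\partial_yh=-\delta^{-1}\sum_{j=1}^SV_j\,\partial_{u_j}h .
\]
By (P1) and (P2), $\|g^*\|\,\|\partial_yh\|\le\Gamma^2\delta^{-1}S\mu D\|h\|$. With~\eqref{eq:dom} and~\eqref{eq:theta}, this gives
\[
\|\partial_yh\|\le\varepsilon\|h\|,\qquad\text{where}\quad\varepsilon=\frac{\Gamma^2SD}{\delta\theta}<\frac14\Big(\frac{\kappa^S}5\Big)^{\Delta}.
\]
Put $h_0(u)=h(u,0)$. Then $\|h-h_0\|\le\varepsilon\|h\|$, so $\|h\|\le2\|h_0\|$ and
\begin{equation}\label{eq:flat}
\|h-h_0\|\le2\varepsilon\|h_0\| .
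\end{equation}

\textbf{Step 5: Fixing the answers.}
We treat the tests in the order in which they are asked. We maintain a real cube $Q\subseteq[-1,1]^S$ such that the answers so far are constant on $Q\times Y$. Initially $Q=[-1,1]^S$. Each test multiplies the radius $\rho$ of $Q$ by $\kappa$ or leaves it unchanged, so $\rho\ge\kappa^S$ throughout.

Let $h$ be the next test. If $h=0$, there is nothing to do. Otherwise, (P4) gives
\[
m:=\max_Q|h_0|\ge(\kappa^S/5)^\Delta\|h_0\|>4\varepsilon\|h_0\| .
\]
Let $Q'\subseteq Q$ be a cube of radius $\kappa\rho$ containing a maximizer. By (P3), $h_0$ varies by at most $S\cdot2\kappa\rho\cdot D^2m/\rho=m/2$ on $Q'$. So $|h_0|\ge m/2$ on $Q'$. By~\eqref{eq:flat}, $h$ has no zero on the connected set $Q'\times Y$, and its sign there is constant. Replace $Q$ by $Q'$. The final cube, with the itinerary $I_2$, defines the required box.
\end{proof}

\begin{proposition}\label{prop:poly}
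Under the hypothesis of Theorem~\ref{thm:products}, a narrow tree of degree $D$ that decides $F$ has more than $T/(14+2\log_SD)$ rounds.
\end{proposition}
\begin{proof}
Otherwise its number $R$ of rounds satisfies $R(s+3)\le T$. Start from the empty itinerary and the cube $B$, of radius $1/8$. Apply Lemma~\ref{lem:poly} to each round, and then extend the itinerary arbitrarily to length $T$. The radius $\delta$ stays at least $\kappa^{ST}/8$.

The verdict is constant on the final box, and $F=y$ there. Its parts with $y\le1/4$ and with $y\ge1/2$ are convex and have volume $\frac14\theta^{-T}(2\delta)^S$. For $C$ large we have $(2\delta)^S\ge\theta^{-T/2}$, so this volume exceeds $(S+1)2^{-q}$. By Lemma~\ref{lem:grid}, both parts contain grid points, which is a contradiction.
\end{proof}

Theorem~\ref{thm:products} follows from Lemma~\ref{lem:tree} and Proposition~\ref{prop:poly}.\qed

\section{Proof of Theorem~\ref{thm:law}}

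For part (ii), apply Theorem~\ref{thm:lower} with $\lfloor(T-1)/4\rfloor$ iterations and a table whose size is the largest power of two not exceeding $S-3$. Pad the program with idle steps and unused cells. The rest of this appendix proves part (i). The \emph{cost} of a construction is its number of non-zero parameters.

\subsection{Elementary Gates}
Boolean gates and $\clip$ have cost $O(1)$. So does the product $\chi z=\ReLU(z+\chi-1)$ of a bit $\chi$ and a number $z\in[0,1]$.

Since $X$ is finite, any affine combination $\ell$ of previously constructed neurons avoids some interval $(0,\epsilon)$ on $X$. There $H(\ell)=\ReLU(\ell/\epsilon)-\ReLU(\ell/\epsilon-1)$, so thresholds also have cost $O(1)$.

For $z\in[0,1]$, write $[z]_p=2^{-p}\lfloor2^pz\rfloor$. Its $p+1$ binary digits are obtained at cost $O(p)$ by repeating $\chi\gets\mathbf 1[z\ge1]$, $z\gets2(z-\chi)$. Executing one instruction on given operands, or updating the control word, has cost $\tO(1)$.

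\begin{lemma}[Off-Line Memory]\label{lem:offline}
Consider a list of $n=O(S)$ reads and writes, in which each read is preceded by a write to the same address. Suppose the network has already computed all the addresses, in binary, and all the values to be written, in $[0,1]$. Then it can compute the results of all the reads at cost $\tO(n)$.
\end{lemma}
\begin{proof}
Tag each record with its position. Sort the records by address and then position, using Batcher's network of $O(n\log^2n)$ comparators~\cite{Bat}. A comparator compares keys by a Boolean circuit and exchanges values using products with bits. Sweep through the sorted list, letting each read copy the value of its predecessor. Finally, sort by position.
\end{proof}

Using Lemma~\ref{lem:offline} to read two operands and then to update the memory, we can simulate each step at cost $\tO(S)$. This proves the bound $\tO(ST)$. It remains to prove the bound $\tO(S\sqrt{bT})$ when $b\le T\le S$.

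\subsection{Epochs}
Let $K=2^J$ be the largest power of two not exceeding $\sqrt{T/b}$. Put
\[
\Lambda=2^{b+1},\qquad p_j=w+1+2^{j+1}(b+1)\quad(0\le j\le J).
\]
Divide time into $O(\sqrt{bT})$ \emph{epochs} of at most $K$ steps. At the start of an epoch, the network holds the control word, the exact cells $z_i$, and all the truncations $[z_i]_{p_j}$. Preparing the first epoch has cost $\tO(Sp_J)=\tO(S\sqrt{bT})$. It therefore suffices to simulate an epoch, and prepare the next one, at cost $\tO(S)$.

\medskip\noindent\textbf{Step 1: Fetching truncated cells.}
For each $j$, divide the cells into rows of $L_j=\lceil2^{-j}\sqrt{S/b}\,\rceil$ cells, padding the last row with zeros. Since $2^j\le\sqrt{S/b}$, we have $L_j\le2^{1-j}\sqrt{S/b}$. Pack a row $z_{i+1},\dots,z_{i+L_j}$ into the single number
\[
\sum_{l=1}^{L_j}2^{-1-(l-1)(p_j+1)}[z_{i+l}]_{p_j}\in[0,1],
\]
whose binary expansion is the concatenation of the truncations. This is done once per epoch, at total cost $\tO(S)$.

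Given any $2^{j+1}$ addresses, we can now fetch the corresponding numbers $[z_i]_{p_j}$. Select their rows by Lemma~\ref{lem:offline}, extract all digits of the selected rows, and choose the required digits by Boolean circuits. The cost of this \emph{level-$j$ fetch} is
\begin{equation}\label{eq:fetch}
\tO\big(S/L_j+2^jL_jp_j\big)=\tO\big(2^j\sqrt{bS}\big).
\end{equation}

\noindent\textbf{Step 2: Generating the instructions.}
The network keeps a log of the steps of the epoch. It records their instructions and addresses, and an estimate of each value written. At time $t=1,\dots,K$, let $2^j$ be the largest power of two dividing $t$, and proceed as follows.
\begin{enumerate}
\item Read the instruction and addresses of step $t$ from the control word.
\item Make a level-$j$ fetch of the operand addresses of steps $t-2^j+1,\dots,t$.
\item Replay these steps in order, replacing their estimates. Each operand is the current estimate of the latest earlier write to its address in this epoch, or the fetched value if there is no such write. By Lemma~\ref{lem:offline}, each replayed step has cost $\tO(K)$.
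\item Multiply the estimate for step $t$ by $2^w$ and round to a nearest integer. Use this as the reading to update the control word.
\end{enumerate}
Level $j$ is used at most $K/2^j$ times. By~\eqref{eq:fetch}, the total cost is $\tO(K\sqrt{bS}+K^2)=\tO(S)$.

\medskip\noindent\textbf{Step 3: The readings are admissible.}
Compare the estimates with the values obtained by executing the logged instructions exactly. Let $E(t)$ be the largest error among the estimates for steps $1,\dots,t$ at the end of time $t$, and put $E(0)=0$. We claim that
\begin{equation}\label{eq:error}
E(t)\le2^{-w-1}\Lambda^{-2^j},
\end{equation}
where $2^j$ is the largest power of two dividing $t$.

The number $t_0=t-2^j$ is zero or divisible by $2^{j+1}$. By induction, $E(t_0)\le2^{-w-1}\Lambda^{-2^{j+1}}=2^{-p_j}$. No estimate for a step up to $t_0$ changes during times $t_0+1,\dots,t$. The fetched values also have error at most $2^{-p_j}$. Since $\clip$ is $1$-Lipschitz and $|\alpha|+|\beta|\le\Lambda$, each replayed step multiplies the largest error by at most $\Lambda$. So $E(t)\le\Lambda^{2^j}2^{-p_j}$, which is~\eqref{eq:error}.

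In particular, each reading differs from $2^w$ times the exact value by at most $\frac12+\frac12=1$. The logged instructions therefore belong to an admissible run of the program.

\medskip\noindent\textbf{Step 4: Closing the epoch.}
All addresses of the epoch are now known. Fetch the exact initial contents of its operand cells by Lemma~\ref{lem:offline}, at cost $\tO(S)$. Replay the epoch exactly, at cost $\tO(K^2)$. Compute all truncations of the at most $K$ written values, at cost $\tO(Kp_J)=\tO(K^2b)$. Finally, apply the writes to the exact memory and to its $J+1$ truncated copies by Lemma~\ref{lem:offline}, at cost $\tO(S)$.

Since $K^2b\le T\le S$, the whole epoch has cost $\tO(S)$. After the last epoch, the network holds the exact final configuration of an admissible run. It outputs $z_1$.\qed

\section{Proofs of the Corollaries}\label{a:cor}

\begin{proof}[Proof of Corollary~\ref{cor:quad}]
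The size bounds are cases of Theorem~\ref{thm:lower}. For $b=\log n+4$, replace the multiplication by $\theta$ with $b$ steps $u\gets\clip(u+u)$. They produce $\min\{1,\theta u\}$, which gives the same iterate because $a_i\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ram}]
The construction for Theorem~\ref{thm:law} can start from any configuration, and it returns the entire final configuration. With $b=1$, it performs $S$ steps at cost $\tO(S^{3/2})$. Compose $\lceil T/S\rceil$ such networks.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:att}]
Unroll the computation. By induction, all hidden vectors have degree at most $1$. Indeed, the scores and their maxima then have degree at most $2$, and they affect the output of a head only through thresholds. These thresholds have degree $0$. So does the reciprocal of the number of maximizers, which is an affine combination of further thresholds. The output of a head is a sum of values multiplied by such quantities, so it has degree at most $1$. Greedy decoding is handled in the same way.

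We obtain a network of degree at most $2$ with $O(1)$ neurons per scalar operation. For large $n$, Theorem~\ref{thm:products} applies with $S=T=n$, $D=2$, and $b=n^3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tape}]
Let $n\ge6k$. Compare the output with $3/8$ at the end, and divide time into rounds of $m=\lfloor n/(6k)\rfloor$ steps. Given the earlier branches, the head positions are known and all cells hold known polynomials of degree at most $n^c$. Take as features the contents of the cells within distance $m$ of a head. There are at most $k(2m+1)\le n/2$ of them, and every test in the round is a polynomial in them.

A machine with running time $\tau$ thus gives a narrow tree with $O(1+k\tau/n)$ rounds. For large $n$, Proposition~\ref{prop:poly} requires more than $n/(14+2c)$ rounds. Hence $\tau=\Omega(n^2)$. The last assertion is part of Theorem~\ref{thm:lower}.
\end{proof}

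\section{Quoted Polynomial Inequalities}\label{a:quoted}

For a polynomial $h$, let $\|h\|$ be its maximum modulus on the complex unit polydisc. Its Mahler measure $M(h)$ is the exponential of the average of $\log|h|$ over the unit torus. It satisfies $M(gh)=M(g)M(h)$. Fact (P1) is due to Mahler~\cite{Mah}. The others are one-variable inequalities~\cite{BE}, applied to each variable in turn.

\begin{enumerate}
\item[(P1)] If $h$ has $S+1$ variables and degree at most $\Delta$, then $M(h)\le\|h\|\le\Gamma M(h)$, where $\Gamma=2^{(S+1)\Delta}$. Consequently, $\|g\|\,\|h\|\le\Gamma^2\|gh\|$ for two such polynomials.
\item[(P2)] (Bernstein's inequality.) If $h$ has degree at most $D$, then $\|\partial_jh\|\le D\|h\|$.
\item[(P3)] (Markov's inequality.) If $h$ is real of degree at most $D$, and $Q$ is a real axis-parallel cube of side $2\rho$, then $\max_Q|\partial_jh|\le(D^2/\rho)\max_Q|h|$.
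\item[(P4)] (Bernstein's growth lemma.) A polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|\zeta|+1)^D$ at each $\zeta\in\mathbb C$. Hence, if $h$ has $S$ variables and degree at most $D$, and $Q\subseteq[-1,1]^S$ is an axis-parallel cube of side $2\rho$, then $\|h\|\le(5/\rho)^{SD}\max_Q|h|$.
\end{enumerate}

\end{document}
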